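# The compensation approach for the shortest relay queue policy with any number of identical relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted random access network with collisions in which Bernoulli arrivals join the shortest of $N$ identical relay queues, at load $\rho<1$. For $N=2$, Saxena, Dimitriou and Kapodistria wrote the equilibrium distribution as a compensation series of product forms. We construct a compensation series for every $N\ge2$. Its terms are defined recursively from hitting probabilities, and it converges in every state, faster than geometrically. The decay rate of the $i$-th term in the length of the shortest queue is at most an explicit number $\gamma_i$, obtained from a kernel equation. It equals $\gamma_i$ unless one of $i$ explicit coefficients vanishes, which cannot happen if the transmission probability is at least $1/N$. We also prove that, for $N\ge3$, the equilibrium distribution is not a series of product forms whose ratios accumulate only at zero. All results hold, with exact rates, for the classical shortest queue system with Poisson arrivals and $N$ identical exponential servers.

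## 1 Introduction

In a cooperative wireless network, a source that cannot reach its destination hands its packets to relays. The relays share one channel, so simultaneous transmissions collide. Sending each packet to the least loaded relay balances the buffers, but the queues then interact through both the routing and the channel.

Saxena, Dimitriou and Kapodistria [10, Theorem 3.3] analysed this network with two relays. They expressed the probability that the shortest queue has length $k$ and the difference is $l$ as a series of product forms $\gamma_i^k\delta_i^l$ and $\gamma_{i+1}^k\delta_i^l$. They note that their method is confined to two relays, and they name the network with an arbitrary number of relays as a challenge for future work. The present paper extends the compensation series and its rates $\gamma_i$ to any number of identical relays. It also shows that the product-form structure does not extend.

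### 1.1 Related work

For two exponential servers under the join the shortest queue (JSQ) policy, Kingman [6] and Flatto and McKean [4] proved that the generating function of the equilibrium distribution is meromorphic. Adan, Wessels and Zijm [1, 2] introduced the compensation approach, which builds the distribution by repeatedly correcting errors on the boundaries. Extensions to other systems with two queues are reviewed in [11]. Two queues with finite buffers are treated by Dester, Fricker and Tibi [3] and, with exponential martingales, by Tibi [12].

Van Houtum, Adan, Wessels and Zijm [13] carried the approach to higher dimensions, provided that in every coordinate plane there are no steps to the North, North-East or East. Written in terms of the gaps between consecutive queues, JSQ with three or more queues violates this condition.

For a fixed number $N\ge3$ of queues, Puhalskii and Vladimirov [9] proved a large deviation principle. The closest result to ours is due to Kobayashi, Sakuma and Miyazawa [7]. For exponential servers, not necessarily identical, they showed that the equilibrium probabilities are asymptotically proportional to $\rho^{Nk}$, where $k$ is the shortest queue length. For identical servers this is the leading behaviour of the first term of our series. We are not aware of earlier results on the subsequent rates for $N\ge3$.

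Several of our tools are borrowed. The idea of compensation comes from [1, 2], and starting from a modified model without boundary follows [10, 11]. The function $\rho^{-(x_1+\dots+x_N)}$ and an induction over groups of shortest queues appear in [7]. Lemma A.3 is the usual factorisation for chains of GI/M/1 type.

### 1.2 Contribution

**Application oriented contribution.** For $N\ge2$ identical relays and $\rho<1$, we give a series for the equilibrium distribution that is valid in every state (Theorem 3.2). Its $i$-th term has total mass at most $C^{i+1}(\rho/N)^{i(i-1)/2}$. For comparison, convergence of the two-relay series is established in [10, Proposition B.6] for $k+l$ large. We also bound the error of the geometric approximation $\rho^{Nk}$. The exponent in this bound is optimal unless one explicit coefficient vanishes (Proposition 3.1).

**Fundamental contribution.** We find the recursion that generates the rates $\gamma_0>\gamma_1>\cdots$ for $N$ queues. For $N=2$ it is the recursion of [10]. The terms of our series are defined through hitting probabilities and are not in closed form. Some departure from product forms is unavoidable: for $N\ge3$ a polynomial factor of degree $-(N-2)/2$ rules out every product-form series whose ratios accumulate only at zero (Theorem 3.4).

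### 1.3 Paper structure

Section 2 describes the model. Section 3 presents the rates, the compensation procedure and the results, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 The model

There are $N\ge2$ queues with infinite buffers. We write $d=N-1$, $\bar\lambda=1-\lambda$ and $\bar a=1-a$. At the beginning of a slot a packet arrives with probability $\lambda\in(0,1)$ and joins a shortest queue, with ties broken uniformly. At the end of the slot at most one packet leaves. We treat two departure mechanisms together.

- **Relay model** ($\chi=1$). Every non-empty relay transmits independently with probability $a\in(0,1)$, and a transmission succeeds if it is the only one. If $s$ queues are non-empty, each of them is served with probability $\mu_s=a\bar a^{s-1}$. For $N=2$ this is the model of [10].
- **Classical model** ($\chi=0$). There is no departure in a slot with an arrival. In the other slots each non-empty queue is served with probability $\mu_s=\mu\in(0,1/N)$. This is a uniformisation of JSQ with Poisson arrivals and $N$ identical exponential servers.

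### 2.1 Stability condition

In both models put $\mu=\mu_N$ and
$$\rho=\frac{\lambda(1-\chi N\mu)}{\bar\lambda N\mu},\qquad b=\frac{\chi\lambda}{\bar\lambda}. \tag{1}$$
We assume $\rho<1$ throughout. For the relay model this means $\lambda<Na\bar a^{N-1}$. Stability under this condition is part of Theorem 3.2. We have $\mu_s\ge\mu$. Also $0\le b\le\rho$, because $Na\bar a^{N-1}\le(1-1/N)^{N-1}\le1/2$.

### 2.2 Excursions from the diagonal

Let $X_j$ be the vector of queue lengths at the beginning of slot $j$, in decreasing order. This is an irreducible aperiodic chain on the states $x_1\ge\dots\ge x_N\ge0$, with transition kernel $P$. The *diagonal* consists of the states $n\mathbf 1=(n,\dots,n)$, and the *boundary* of the states with $x_N=0$. Every state can be written as $k\mathbf 1+l$, where $k=x_N$ and $l$ is a *gap vector*, that is, a state with $l_N=0$.

The *modified model* allows negative queue lengths and always treats all $N$ queues as non-empty. We mark its quantities with a hat. It is invariant under translation by $\mathbf 1$, and $\hat P(x,\cdot)=P(x,\cdot)$ whenever $x_N\ge1$. Both models have the following two properties.

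- **(P1)** Off the diagonal the longest queue cannot grow. From the diagonal it grows by at most one.
- **(P2)** For any non-empty queue, a slot with no arrival and a departure from that queue has probability at least $\bar\lambda\mu$. We call such a slot a *forced departure*.

Let $\tau\ge1$ be the first positive time on the diagonal, and put
$$K(m,n)=\mathbb P_{m\mathbf 1}(X_\tau=n\mathbf 1),\qquad G(m,x)=\mathbb E_{m\mathbf 1}\sum_{0\le j<\tau}\mathbb 1\{X_j=x\}. \tag{2}$$
By (P1), an excursion from $m\mathbf 1$ stays in the finite set $\{x_1\le m+1\}$. Hence $K(m,\cdot)$ and $G(m,\cdot)$ solve finite linear systems. By (P2), within any $N$ slots the longest queue decreases or the diagonal is reached, with probability bounded away from zero. Therefore $K$ is stochastic and
$$K(m,n)=0\ \text{ if } n>m+1,\qquad G(m,x)=0\ \text{ if } x_1>m+1,\qquad \sum_xG(m,x)\le C(m+1). \tag{3}$$
In the modified model $\hat K(m,n)=\kappa_{m-n}$, where $\kappa_j=0$ for $j<-1$. Both $\kappa_{-1}$ and $K(n,n+1)$ are positive, since $N$ arrivals can occur without a departure. Lemma B.2 implies that $\kappa_j=\lim_{m\to\infty}K(m,m-j)$.

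The letter $C$ denotes a finite constant that may change from line to line.

## 3 Equilibrium analysis: compensation approach

### 3.1 Decay rates

For a positive vector $\mathbf v$ write $\mathbf v^x=\prod_jv_j^{x_j}$ and $\Sigma=\sum_jv_j$. Consider one slot of the modified model in which an arrival would join a queue $j$ with $v_j=u$. In expectation, this slot multiplies $\mathbf v^{-x}$ by
$$\begin{aligned}\Phi(u,\Sigma)&=\bar\lambda\big(1+\mu(\Sigma-N)\big)+\frac\lambda u\big(1+\chi\mu(\Sigma-N)\big)\\&=1+\bar\lambda\mu\Big(1+\frac bu\Big)\big(\Sigma-\sigma(u)\big),\qquad \sigma(u)=N-N(\rho+b)\frac{1-u}{u+b}.\end{aligned} \tag{4}$$
The kernel equation for the product form $\mathbf v^x$ is therefore $v_1+\dots+v_N=\sigma(v_N)$. The function $\sigma$ is increasing and concave, with $\sigma(\rho)=N\rho$ and $\sigma(1)=N$. Moreover,
$$\sigma(u)-\sigma(u')=\frac{B(u-u')}{(u+b)(u'+b)},\qquad B=N(1+b)(\rho+b). \tag{5}$$

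For $0<w<\rho$ put
$$z=\sigma(w)-dw,\qquad y=\frac{B}{w+b}-b. \tag{6}$$
By (5), $\sigma(y)-y=\sigma(w)-w$. So both $(z,w,\dots,w,y)$ and $(z,w,\dots,w,w)$ solve the kernel equation, and their product forms agree on the boundary.

By Lemma A.1, for each $\gamma\in(0,\rho^N]$ there is exactly one $w\in(0,\rho)$ with $zw^{d-1}y=\gamma$. We set $F(\gamma)=zw^d$ and
$$\gamma_0=\rho^N,\qquad \gamma_{i+1}=F(\gamma_i). \tag{7}$$
Then $\gamma_{i+1}<(\rho/N)\gamma_i$. For three relays with $a=1/3$ and $\lambda=0.4$, the first three rates are approximately $0.579$, $0.056$ and $0.0046$.

With the same $z$ and $w$, the effect of the boundary is measured by
$$\beta(\gamma)=\bar\lambda\Big[\mu(1-w)-(\mu_d-\mu)\big(d-z-(d-1)w\big)\Big],\qquad \beta_i=\beta(\gamma_i). \tag{8}$$
In the classical model $\beta=\bar\lambda\mu(1-w)>0$. In the relay model, the identities $\mu_d=\mu/\bar a$ and $z+dw=\sigma(w)$ give
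$$\beta=\frac{\bar\lambda\mu}{\bar a}(1-w)\Big(1-aN\frac{\rho+b}{w+b}\Big),$$
which is negative whenever $a\ge1/N$.

Finally, for a gap vector $l$ let
$$q(l)=\sum_{m\in\mathbb Z}\gamma_0^m\,\hat G(m,l)>0, \tag{9}$$
so that $q(0)=1$. Let $\pi$ denote the equilibrium distribution of $X$.

**Proposition 3.1.** *Let $N\ge2$ and $\rho<1$. Then $q$ is finite, and there is $c>0$ such that for every $t>\gamma_1$, uniformly in $l$,*
$$\pi(k\mathbf 1+l)=c\,\rho^{Nk}q(l)+O(t^k),\qquad k\to\infty.$$
*If $\beta_0\ne0$, then $|\pi(k\mathbf 1)-c\rho^{Nk}|^{1/k}\to\gamma_1$.*

The proof is in Appendix C.

### 3.2 The compensation procedure

For any sufficiently fast decaying sequence $r$, the measure $\sum_mr_mG(m,\cdot)$ satisfies all balance equations off the diagonal. It satisfies those on the diagonal exactly when $r=rK$. We solve this equation in four steps.

**Step 1.** Start from the modified model. Put $\kappa(t)=\sum_{j\ge-1}\kappa_jt^j$. Lemma A.3 shows that $\kappa(\gamma_0)=1$, so $r_n=\gamma_0^n$ solves $r=r\hat K$.

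**Step 2.** Compensate for the boundary. Passing from $\hat K$ to $K$ creates the error $r\Delta$, where $\Delta(m,n)=K(m,n)-\kappa_{m-n}$ for $m,n\ge0$. Define the numbers $U_j$ by the expansion at $t=0$ below, and the matrix $T$ by
$$\frac1{\kappa(t)-1}=\sum_{j\ge1}U_jt^j,\qquad T(m,n)=-\sum_{j\ge1}U_j\,\Delta(m,n+j). \tag{10}$$
Adding $rT$ cancels the error $r\Delta$, at the price of a new error.

By (3), the sum defining $T$ is finite, $T(m,n)=0$ for $m<n$, and $1-T(n,n)=K(n,n+1)/\kappa_{-1}$. Put $\omega_n=\kappa_{-1}/K(n,n+1)$ and define
$$r^{(0)}_n=\omega_n\gamma_0^n,\qquad r^{(i+1)}_n=\omega_n\sum_{m>n}r^{(i)}_mT(m,n),\qquad \pi^{(i)}(x)=\sum_{m\ge0}r^{(i)}_mG(m,x). \tag{11}$$

**Step 3.** Prove convergence. Lemma B.2 shows that a term of rate $\gamma$ produces an error of rate at most $F(\gamma)$. Lemma C.1 shows that, for a term of eventually constant sign, this rate is attained if $\beta(\gamma)\ne0$.

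**Step 4.** Normalise, by setting $1/c=\sum_i\sum_x\pi^{(i)}(x)$.

These steps give our main result, which is proved in Appendix C.

**Theorem 3.2.** *Let $N\ge2$ and $\rho<1$, in the relay model or in the classical model. Then $X$ is positive recurrent and, in every state $x$,*
$$\pi(x)=c\sum_{i=0}^\infty\pi^{(i)}(x).$$
*The terms have the following properties.*

*(i) There is a constant $C$ such that $\sum_x|\pi^{(i)}(x)|\le C^{i+1}(\rho/N)^{i(i-1)/2}$ for all $i\ge0$.*

*(ii) For every $i\ge0$ and every gap vector $l$,*
$$\limsup_{k\to\infty}\big|\pi^{(i)}(k\mathbf 1+l)\big|^{1/k}\le\gamma_i,\qquad \limsup_{k\to\infty}\Big|\Big(\pi-c\sum_{j<i}\pi^{(j)}\Big)(k\mathbf 1+l)\Big|^{1/k}\le\gamma_i.$$

*(iii) If $\beta_0,\dots,\beta_{i-1}$ are non-zero, then both upper limits in (ii) are limits and equal $\gamma_i$. This holds for all $i$ in the classical model, and in the relay model with $a\ge1/N$.*

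**Remark 3.3.** For $N=2$, the substitution $\delta=v_1$, $\gamma=v_1v_2$ turns the kernel equation into [10, Equation (23)]. The numbers $\gamma_i$ and the corresponding values of $z$ are then the $\gamma_i$ and $\delta_i$ of [10]. Our terms are grouped differently from theirs, and we do not rederive their coefficients.

### 3.3 Applicability of product forms in case of three or more relays

Put $n_j=x_j-x_{j+1}$ for $j<N$, and $n_N=x_N$. We say that $\pi$ is a *product-form series* if there are an integer $L_0$ and complex numbers $c_i,\alpha_{ij}$ such that
$$\pi(x)=\sum_ic_i\prod_{j=1}^N\alpha_{ij}^{\,n_j}\qquad\text{whenever all } n_j\ge L_0.$$
We require that the series converge absolutely, and that the $\alpha_{ij}$ take only finitely many values outside each neighbourhood of zero. The series of [1] and [10] are of this type.

The function $\Psi(u)=\sigma(u)-u-d(\gamma_0/u)^{1/d}$ is strictly concave, with $\Psi(\rho)=0$, $\Psi(1)>0$ and $\Psi(\infty)=-\infty$. Let $y_*$ be its unique zero in $(1,\infty)$. Put $\delta=\gamma_0/y_*$ and $\mathbf e=(1,\dots,1,0)$.

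**Theorem 3.4.** *Let $N\ge2$ and $\rho<1$, in either model.*

*(i) For every gap vector $l$ there is $C_l>0$ such that*
$$q(l+j\mathbf e)\sim C_l\,j^{-(N-2)/2}\,\delta^j,\qquad j\to\infty.$$

*(ii) If $N\ge3$, then $\pi$ is not a product-form series.*

The proof is in Appendix D. Together with [1, 10], this shows that $\pi$ is a product-form series if and only if $N=2$.

## 4 Conclusions and possible extensions

For any number of identical relays and $\rho<1$, the equilibrium distribution is a compensation series whose rates are governed by an explicit recursion. The representation by a product-form series is special to two relays.

Three questions remain open. Theorem 3.2(iii) determines exponential rates, but not the prefactors of the terms with $i\ge1$. If some $\beta_j$ vanishes, which requires $a<1/N$, we have only upper bounds for the terms with $i>j$. Finally, (P1) also holds for non-identical relays, but our computation of the rates relies on symmetry.

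## Appendix A. The kernel equation and the initial term

For a vector $\mathbf v$ with $0<v_1\le\dots\le v_N$, let $\Pi(\mathbf v)=\prod_jv_j$ and let $\bar v_s$ be the geometric mean of its last $s$ entries. We call $\mathbf v$ *admissible* if $v_1<v_N$, $\Pi(\mathbf v)<1$, and
$$v_1+\dots+v_{N-s}+s\bar v_s<\sigma(\bar v_s) \tag{$A_s$}$$
holds for $s=1,\dots,d$.

**Lemma A.1.** *The values $w\in(0,\rho)$ with $z>0$ form an interval $(w_\infty,\rho)$. On this interval,*
$$z<w,\qquad y>N,\qquad \sigma'(w)>N,\qquad y\big(1-\sigma'(y)\big)>1.$$
*The function $\Gamma(w)=zw^{d-1}y$ increases strictly from $0$ to a value above $\rho^N$. The ratio $F(\gamma)/\gamma=w/y$ is strictly increasing in $\gamma$ and is smaller than $\rho/N$.*

*Proof.* For $0<w<\rho$ we have $\sigma'(w)=B/(w+b)^2>N$ and $y+b>N(1+b)$. Hence $z$ and $z-w$ are increasing in $w$. At $w=\rho$ we have $z=\rho$, while $\sigma(0+)<0$. This gives the interval and the first three inequalities. The fourth follows from $\sigma'(y)=(w+b)/(y+b)<1/N$.

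Since $dy/dw=-\sigma'(w)$,
$$(\log\Gamma)'=\frac{\sigma'(w)-d}z+\frac{d-1}w-\frac{\sigma'(w)}y\ge\frac{\sigma'(w)-1}w-\frac{\sigma'(w)}y>0,$$
where we used $\sigma'(w)>2$ and $y>2w$. Finally, $\Gamma(\rho-)\ge N\rho^d>\rho^N$, and $w/y$ increases with $w$. ∎

**Lemma A.2.** *Let $N\ge3$ and $\Gamma(w)=\gamma\in(0,\gamma_0]$. Then $(z,w,\dots,w,y)$ satisfies $(A_s)$ for $2\le s\le d$.*

*Proof.* Here $\bar v_s=w(y/w)^{1/s}$, and the left side of $(A_s)$ is $\sigma(w)+s(\bar v_s-w)$. By (5) and (6), $(A_s)$ is equivalent to $s(\bar v_s+b)<y+b$. The function $\vartheta\mapsto\vartheta(y+b)-w(y/w)^\vartheta-b$ is concave and vanishes at $\vartheta=1$. So it suffices to treat $s=d$, that is, to prove
$$\bar v_d<v_*:=(y+b)/d-b.$$

Put $\xi=(\rho+b)/(w+b)>1$. Then $y+b=N(1+b)\xi$, so $v_*\ge(N/d)\xi$. By (5), $w$ and $v_*$ are the two roots of the quadratic equation obtained from $\sigma(u)-du=z$. Their product is $wv_*=(N\rho+bz)/d\ge N\rho/d$. Since $b<1\le dv_*/N$, we also have $y=dv_*+(d-1)b\le2d^2v_*/N$.

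Suppose that $\bar v_d\ge v_*$. Then $v_*^d\le w^{d-1}y$, and hence $(v_*/w)^{d-1}\le2d^2/N$. As $(N/d)^d\ge9/4$, the number $S=\xi/w>1$ satisfies
$$S^{d-1}\le\Big(\frac dN\cdot\frac{v_*}w\Big)^{d-1}\le2d\Big(\frac dN\Big)^d<d.$$
Thus $\log S<(\log d)/(d-1)\le d^{-1/2}$.

By (4) and (6), $z=w-N(\xi-1)(1-w)$. Therefore
$$1-\frac zw=N\Big(S+1-Sw-\frac1w\Big)\le N(\sqrt S-1)^2\le\Big(1+\frac1d\Big)\Big[\sqrt d\,\big(e^{1/(2\sqrt d)}-1\big)\Big]^2.$$
The right side decreases in $d$, and at $d=2$ it is smaller than $0.54<5/9$. So $z/w>4/9$, and
$$\gamma=z\bar v_d^{\,d}\ge\frac zw\,(wv_*)\,v_*^{d-1}>\frac49\,\rho\Big(\frac Nd\Big)^d\ge\rho>\gamma_0.$$
This is a contradiction. ∎

**Lemma A.3.** *We have $\kappa(\gamma_0)=1$, $U_1=1/\kappa_{-1}$, and $0<U_j\le C\gamma_0^{-j}$ for all $j\ge1$.*

*Proof.* Write $|x|=\sum_jx_j$. Since $\Phi(\rho,N\rho)=1$, the process $\rho^{-|X_j|}$ is a martingale in the modified model. Started from $0$, it is bounded by $\rho^{-N}$ up to time $\tau$, by (P1). It tends to zero, because $|X_j|$ is a random walk with drift $\bar\lambda N\mu(\rho-1)<0$. Optional stopping gives $\kappa(\gamma_0)=1$.

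Subtracting $\kappa(\gamma_0)$ from $\kappa(t)$ term by term gives, for $0<|t|\le1$,
$$\kappa(t)-1=\frac{\kappa_{-1}}t\Big(1-\frac t{\gamma_0}\Big)\big(1-A(t)\big),\qquad A(t)=\frac1{\kappa_{-1}}\sum_{i\ge1}t^i\sum_{j\ge i}\kappa_j\gamma_0^{j+1-i}.$$
From $\kappa(1)\le1$ we get $A(1)\le1$, and hence $A(\gamma_0)\le\gamma_0<1$. So $1/(1-A(t))$ is a power series with non-negative coefficients that converges at $\gamma_0$. Multiplying it by $t/(\kappa_{-1}(1-t/\gamma_0))$ proves the claims about $U_j$. ∎

## Appendix B. Bounds on the compensation error

**Lemma B.1.** *Let $\mathbf v$ be admissible. In the modified model, for all states $x$,*
$$\hat{\mathbb E}_x\sum_{0\le j\le\tau}\mathbf v^{-X_j}\le C\,\mathbf v^{-x}.$$
*If $v_N<1$, the same bound holds in the original model.*

*Proof.* We treat both models together and write $P$ and $\mathbb E$ for either. Let $s_0\le d$ be the multiplicity of the largest entry of $\mathbf v$. For $s_0\le s\le d$ we have $v_{N-s}<\bar v_s$. Let $\mathbf v^{[s]}$ be $\mathbf v$ with its last $s$ entries replaced by $\bar v_s$.

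*Test functions.* Fix $s\in\{s_0,\dots,d\}$ and put $\Sigma_s=v_1+\dots+v_{N-s}$. We choose a non-increasing sequence $u_k$, equal to $\bar v_s$ for all but finitely many $k$, such that
$$\Sigma_s+su_k<\sigma(u_{k+1})\quad\text{for all }k. \tag{12}$$
In the modified model we take $u_k=\bar v_s$ for all $k\in\mathbb Z$. In the original model we take $u_0=1$ and decrease to $\bar v_s$ in small steps. This is possible because the concave function $\sigma(u)-su-\Sigma_s$ is positive at $u=\bar v_s$ and at $u=1$.

Define $\phi$ by $\phi(0)=1$ and $\phi(k-1)/\phi(k)=u_k$. Let $g_s(x)$ be the sum, over all $N!$ orderings $x'$ of the queues, of
$$\prod_{j\le N-s}v_j^{-x'_j}\prod_{j>N-s}\phi(x'_j).$$
By the rearrangement inequality, $g_s(x)$ lies between two constant multiples of $(\mathbf v^{[s]})^{-x}$. Also $(\mathbf v^{[s]})^{-x}\le\mathbf v^{-x}$, with equality for $s=s_0$.

*Drift of $g_s$.* Let $k=x_N$. Call a term *regular* if none of its first $N-s$ queues is a shortest queue. For a regular term:

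- an arrival multiplies it by $1/u_{k+1}$;
- a departure from its $j$-th queue, $j\le N-s$, multiplies it by $v_j$;
- a departure from one of its last $s$ queues multiplies it by at most $u_k$.

In the original model all departure factors are at most one, so lowering the service probabilities to $\mu$ only increases the expectation. An empty queue is accounted for by $u_0=1$. Hence, in both models, a slot multiplies a regular term in expectation by at most $\Phi(u_{k+1},\Sigma_s+su_k)$. By (4) and (12), this is at most $1-2\eta$ for some $\eta>0$.

In an irregular term, a shortest queue is among the first $N-s$. Then one of the last $s$ queues has length at least $x_{N-s}$. Exchanging these two queues multiplies the term by at least $(\bar v_s/v_{N-s})^{x_{N-s}-x_N}$. So the irregular terms form an arbitrarily small fraction of $g_s$ when $x_{N-s}-x_N$ is large. As one slot changes every term by a bounded factor, there is $L$ such that $Pg_s\le(1-\eta)g_s$ on $\{x_{N-s}-x_N>L\}$.

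On the complement of this set, $(\mathbf v^{[s]})^{-x}\le C(\mathbf v^{[s+1]})^{-x}$. Put $\gamma=\Pi(\mathbf v)$ and $D=\{x_1-x_N\le L\}$. With $\eta$ and $L$ common to all $s$, we obtain
$$Pg_s\le(1-\eta)g_s+Cg_{s+1}\quad(s<d),\qquad Pg_d\le(1-\eta)g_d+C\gamma^{-x_1}\mathbb 1_D.$$
For large $R$, the function $g=\sum_sR^sg_s$ is comparable to $\mathbf v^{-x}$ and satisfies
$$Pg\le(1-\eta/2)g+C\gamma^{-x_1}\mathbb 1_D. \tag{13}$$

*Summation.* Let $\tau_D\ge0$ be the first time in $D$. By (13), $g(X_j)$ is a supermartingale up to $\tau_D$. Since $\gamma^{-x_1}\le Cg$ on $D$,
$$\mathbb E_x\big[\gamma^{-\max X_{\tau_D}};\ \tau_D<\infty\big]\le Cg(x).$$
Between $\tau_D$ and $\tau$ the longest queue grows by at most one, by (P1). From every state of $D$ the diagonal is reached within a bounded time with probability bounded away from zero, by (P2). So the expected number of visits to $D$ before $\tau$ is bounded uniformly in the starting state. Consequently
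$$\mathbb E_x\sum_{j<\tau}\gamma^{-\max X_j}\mathbb 1_D(X_j)\le Cg(x).$$
Summing (13) along the path now gives $\mathbb E_x\sum_{j<\tau}g(X_j)\le Cg(x)$. The term $j=\tau$ is covered by $g(X_\tau)\le Cg(X_{\tau-1})$. ∎

Let $h_n(x)$ be the probability, in the modified model started at $x$, that the first diagonal state visited at a time $j\ge0$ is $n\mathbf 1$. By Lemma B.1, for every admissible $\mathbf v$,
$$h_n(x)\le C\,\Pi(\mathbf v)^n\,\mathbf v^{-x}. \tag{14}$$
Since the steps are bounded, $|(P-\hat P)h_n(x)|$ satisfies the same bound.

We have $\hat Ph_n=h_n$ off the diagonal, and $\hat Ph_n(m\mathbf 1)=\kappa_{m-n}$. Dynkin's formula for the original chain, started at $m\mathbf 1$ and stopped at $\tau$, therefore gives
$$\Delta(m,n)=\sum_{x:\,x_N=0}G(m,x)\,(P-\hat P)h_n(x). \tag{15}$$

**Lemma B.2.** *(i) Let $\mathbf v$ and $\mathbf v'$ be admissible, with the same first $d$ entries and with $v'_N<1$. Then*
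$$\sum_{x:\,x_N=0}G(m,x)\,\mathbf v^{-x}\le C\,\Pi(\mathbf v)^{-m}.$$

*(ii) Let $0<\gamma\le\gamma_0$ and $F(\gamma)<t<\gamma_0$. There are $\tilde\gamma>\gamma$ and $C$ such that, for all $m,n\ge0$ and all states $x$,*
$$|\Delta(m,n)|+|T(m,n)|\le C\tilde\gamma^{-m}t^n,\qquad |G(m,x)-\hat G(m,x)|\le C\tilde\gamma^{-m}t^{x_N}.$$

*Proof.* (i) Let $\zeta\ge0$ be the first time on the boundary. The two models agree up to $\zeta$, so Lemma B.1 for the modified model gives
$$\mathbb E_{m\mathbf 1}\big[\mathbf v^{-X_\zeta};\ \zeta<\tau\big]\le C\,\Pi(\mathbf v)^{-m}. \tag{16}$$
On the boundary $\mathbf v^{-x}=(\mathbf v')^{-x}$. Apply Lemma B.1 with $\mathbf v'$ to the original model, started at $X_\zeta$.

(ii) Let $\Gamma(w)=\gamma$. Choose $w'$ slightly larger than $w$, put $y'=y(w')$, and choose $z'$ slightly smaller than $z(w')$. Define
$$\mathbf v^\downarrow=(z',w',\dots,w',y'),\qquad \mathbf v^\uparrow=(z',w',\dots,w',w'). \tag{17}$$
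The inequality $z'<z(w')$ gives all conditions $(A_s)$ for $\mathbf v^\uparrow$, and $(A_1)$ for $\mathbf v^\downarrow$. The remaining conditions for $\mathbf v^\downarrow$ follow from Lemma A.2 by continuity. Since $\Gamma$ is strictly increasing, we can arrange that $\tilde\gamma:=\Pi(\mathbf v^\downarrow)\in(\gamma,1)$ and $\Pi(\mathbf v^\uparrow)\le t$.

The bound on $\Delta$ follows from (15), from (14) with $\mathbf v^\uparrow$, and from part (i). The bound on $T$ follows because $\sum_jU_jt^j<\infty$.

Visits before $\zeta$ contribute equally to $G$ and $\hat G$. By Lemma B.1 and (16), the later visits to $x$ contribute at most $C\tilde\gamma^{-m}(\mathbf v^\uparrow)^x$ to each. Finally, $(\mathbf v^\uparrow)^x\le t^{x_N}$. ∎

## Appendix C. Exact rates and proof of the main theorem

We use an exponential change of measure. Label the queues of the modified model. The *outcome* of a slot is the pair $(\iota,j)$, where $\iota\in\{0,1\}$ is the number of arrivals and $j$ is the queue served, with $j=0$ if there is no departure. The outcomes are i.i.d.

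Suppose that $\sum_jv_j=\sigma(u)$, and put $v_0=1$. By (4), multiplying the probability of $(\iota,j)$ by $u^{-\iota}v_j$ gives a probability law, which we call the $(\mathbf v,u)$-law. Put $\nu=\bar\lambda\mu(1+b/u)$. Differentiating (4) shows that, under this law,
$$\mathbb P(\text{queue }j\text{ is served})=\nu v_j,\qquad \mathbb P(\text{arrival})=\nu u\sigma'(u). \tag{18}$$
Consider a path from $x$ to $x'$ on which every arrival joins a queue with $v_j=u$. Its original probability is $\mathbf v^{x'-x}$ times its probability under the $(\mathbf v,u)$-law.

**Lemma C.1.** *Let $0<\gamma\le\gamma_0$, and let $r_m$ be eventually positive with $r_m^{1/m}\to\gamma$. Put*
$$Z_n=\sum_mr_m\sum_{x:\,x_N=0}G(m,x)\,h_n(x).$$
*Then $Z_n^{1/n}\to F(\gamma)$ and $(r\Delta)_n/Z_n\to\beta(\gamma)$.*

*Proof.* Only $m\ge n-1$ contribute, so we may assume that $r>0$. Let $z,w,y$ correspond to $\gamma$, and write $F=F(\gamma)$ and $\beta=\beta(\gamma)$. The proof of Lemma B.2(ii) gives $\limsup Z_n^{1/n}\le F$.

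*(a) Lower bound.* For every $m$ we have $Z_n\ge r_m\hat{\mathbb P}_{m\mathbf 1}(\zeta<\tau,\ X_\tau=n\mathbf 1)$. Fix a small $\eta>0$. Starting from $m\mathbf 1$, force $\lceil\eta m\rceil$ departures from queue $N$, and then run the two stages below. The statements about these stages hold with probability tending to one as $m\to\infty$, by (18) and the functional law of large numbers.

In the first stage we use the $((z,w,\dots,w,y),y)$-law and send all arrivals to queue $N$. Queue 1 falls at speed $\nu z$, and queues $2,\dots,d$ fall at speed $\nu w$. Queue $N$ falls at speed $\nu y(1-\sigma'(y))>\nu w$. So queue $N$ remains strictly the shortest until it is empty. At that moment the state $x$ satisfies $x_1=(c_1+O(\eta))m$ and $x_j=(c_2+O(\eta))m$ for $2\le j\le d$, with constants $c_1>c_2>0$.

In the second stage we use the $((z,w,\dots,w),w)$-law and send each arrival to a shortest queue among $2,\dots,N$. Queue 1 falls at a constant speed. The average $\bar x$ of the other queues rises at a constant speed, because $\sigma'(w)>d$. The two limiting straight lines meet at height $(c_0+O(\eta))m$, with $c_0>0$. We stop $\eta m$ slots before they meet. Until then $x_1>\bar x$, so the path follows the JSQ rule and avoids the diagonal.

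At the end of this stage, consider any queue other than queue 1. If it received no arrival in the stage, it lies below queue 1, since it started lower and $w>z$. Otherwise it is at most one above the running maximum of $\bar x$. So all queues are at most $(c_0+O(\eta))m$, and their average is $(c_0+O(\eta))m$. Hence all queues lie within $C\eta m$ of $c_0m$.

Given $n$, take $m=\lceil n/(c_0-2C\eta)\rceil$. Complete the path with $O(\eta m)$ forced departures, first lowering a shortest queue to $n$ and then the others. The first diagonal state reached is $n\mathbf 1$. Since $x_N=0$, the factors involving the intermediate state $x$ cancel in the two changes of measure. These paths therefore have total probability at least $e^{-O(\eta m)}\gamma^{-m}F^n$. Letting $\eta\to0$ gives $\liminf Z_n^{1/n}\ge F$.

*(b) Boundary states with a second short queue.* We claim that there is $\varepsilon>0$ with the following property. For $M=\lfloor\varepsilon n\rfloor$, the boundary states with $x_{N-1}\le2M$ contribute $o(Z_n)$ to $Z_n$ and, through (15), to $(r\Delta)_n$.

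For $N=2$ take $\varepsilon=1/4$. By (P1), these states contribute nothing when $n$ is large.

For $N\ge3$, take $\alpha>1$ close to one and consider
$$\mathbf v=(z',w,\dots,w,\alpha w,y'),\qquad \mathbf v'=(z',w,\dots,w,\alpha w,\alpha w).$$
Both vectors are admissible when $z'=z$ and $y'=y/\alpha$. For $\mathbf v'$ this follows from $\sigma'(w)>N$. For $\mathbf v$, the conditions with $s\ge2$ are those of Lemma A.2. Condition $(A_1)$ holds because $\sigma(y/\alpha)-y/\alpha-\alpha w$ has derivative $y(1-\sigma'(y))-w>0$ at $\alpha=1$.

Now increase $y'$ slightly, and then take $z'<z$ so close to $z$ that $\Pi(\mathbf v)>\gamma$. Both vectors remain admissible. The vector $(z',w,\dots,w)$ is also admissible, with product $t_1<F$. On the states in question, (14) gives
$$h_n(x)+|(P-\hat P)h_n(x)|\le Ct_1^n\alpha^{2M}\mathbf v^{-x}.$$
By Lemma B.2(i), their total contribution is $O((t_1\alpha^{2\varepsilon})^n)$. Choosing $\varepsilon$ with $t_1\alpha^{2\varepsilon}<F$ proves the claim, in view of (a).

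*(c) The remaining boundary states.* Let $x_N=0$ and $x_{N-1}>2M$. The law of the outcome at $x$ in the original model has a bounded density $\Lambda$ with respect to its law in the modified model. This density does not depend on $x$.

During the first $M$ slots of the modified model, all arrivals join queue $N$ and the diagonal is not reached. Hence $X_M$ is invariant under permutations of the first $M$ outcomes. Let $\bar\Lambda$ be the average of $\Lambda$ over these outcomes. Harmonicity of $h_n$ and exchangeability give
$$(P-\hat P)h_n(x)=\hat{\mathbb E}_x\big[(\bar\Lambda-1)\,h_n(X_M)\big].$$
Fix $\eta>0$ and let $\mathcal A=\{|\bar\Lambda-1-\beta|>\eta\}$. Then
$$|(P-\hat P)h_n(x)-\beta h_n(x)|\le\eta\,h_n(x)+C\,\hat{\mathbb E}_x[h_n(X_M);\mathcal A]. \tag{19}$$

Take the vectors (17) and put $t=\Pi(\mathbf v^\uparrow)$. For $j<N$ and labelled queues, let $f_j(x)=(z')^{-x_j}\prod_{i\ne j}(w')^{-x_i}$. Queue $N$ is not the longest at time $M$, so (14) gives $h_n(X_M)\le Ct^n\sum_{j<N}f_j(X_M)$.

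Reweight each outcome by the factor by which it changes $f_j$, and normalise. The normalising constant is $\Phi(w',z'+dw')<1$. Under the new law the outcomes are i.i.d., and $\Lambda$ has mean $Pf_j(x)/\hat Pf_j(x)$. The two models differ at $x$ only in slots without an arrival. So, as $(z',w')\to(z,w)$, this mean tends to
$$1+\bar\lambda\big[\mu_d\big(z+(d-1)w-d\big)-\mu(z+dw-N)\big]=1+\beta.$$
By Hoeffding's inequality, $\mathcal A$ has probability at most $2e^{-c_\eta M}$ under the new law. Here $c_\eta>0$ can be chosen independently of $(z',w')$ near $(z,w)$. Since $f_j(x)\le(\mathbf v^\uparrow)^{-x}$,
$$\hat{\mathbb E}_x[h_n(X_M);\mathcal A]\le Ct^ne^{-c_\eta M}(\mathbf v^\uparrow)^{-x}.$$

Choose the vectors (17) so that $te^{-c_\eta\varepsilon}<F$. Multiply (19) by $r_mG(m,x)$ and sum. By Lemma B.2(i) and part (a), the last term contributes $o(Z_n)$. Together with (b), this gives $|(r\Delta)_n-\beta Z_n|\le(\eta+o(1))Z_n$. Since $\eta$ is arbitrary, the lemma follows. ∎

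**Proof of Theorem 3.2.** Lemma B.2(ii) gives $\limsup|T(n,n)|^{1/n}\le F(\gamma)/\gamma$ for every $\gamma\le\gamma_0$. This ratio is strictly increasing in $\gamma$, so
$$\limsup_{n\to\infty}|T(n,n)|^{1/n}<\gamma_{i+1}/\gamma_i\qquad\text{for every } i. \tag{20}$$
In particular, $\omega_n=1/(1-T(n,n))\to1$.

*Part (i).* Put $\theta=\rho/N$. Lemma B.2(ii) with $\gamma=\gamma_0$ and $t=\theta\gamma_0$ gives $|T(m,n)|\le C\tilde\gamma^{-m}(\theta\gamma_0)^n$, where $\tilde\gamma>\gamma_0$. Moreover, $\sum_{m>n}(\gamma_0\theta^i/\tilde\gamma)^m\le C\theta^{i(n+1)}$, uniformly in $i$ and $n$. Induction in (11) yields
$$|r^{(i)}_n|\le C^{i+1}\theta^{i(i-1)/2}(\gamma_0\theta^i)^n. \tag{21}$$
Together with (3), this proves (i).

*The series equals $\pi$.* By (21), the sequence $r=\sum_ir^{(i)}$ is well defined and $r_n\sim\gamma_0^n$. Summing (11) over $i$ gives
$$r_n=\gamma_0^n+(rT)_n=\gamma_0^n-\sum_{j\ge1}U_j(r\Delta)_{n+j}.$$
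Here $(r\Delta)_n=O(t^n)$ for some $t<\gamma_0$, so the sums below converge absolutely. Using $\kappa(\gamma_0)=1$ and $(\kappa(t)-1)\sum_jU_jt^j=1$, we obtain for $n\ge1$
$$\sum_{j\ge-1}\kappa_jr_{n+j}-r_n=-(r\Delta)_n,\qquad\text{that is,}\qquad (rK)_n=r_n.$$
The equation for $n=0$ follows by summing over $n$, since $K$ is stochastic.

Thus $\sum_mr_mG(m,\cdot)=\sum_i\pi^{(i)}$ is a non-zero, absolutely summable solution of the balance equations. Foster's theorem [5, Theorem 1] states that an irreducible aperiodic chain with such a solution is positive recurrent, and that the solution is a multiple of $\pi$.

*Part (ii).* By Lemma B.2(ii), the recursion (11) maps a sequence of rate at most $\gamma_i$ to a sequence of rate at most $\gamma_{i+1}$. Both $r^{(i)}$ and $\sum_{j\ge i}r^{(j)}$ obey this recursion, and both have rate $\gamma_0$ for $i=0$. So both have rate at most $\gamma_i$. By (3), only indices $m\ge k-1$ contribute at the state $k\mathbf 1+l$, with weights at most $C(m+1)$. This proves (ii).

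*Part (iii).* We show by induction that $r^{(i)}_n$ eventually has constant sign and that $|r^{(i)}_n|^{1/n}\to\gamma_i$. This is clear for $i=0$.

Suppose that it holds for $i$ and that $\beta_i\ne0$. By Lemma C.1, $r^{(i)}\Delta$ eventually has constant sign and has exact rate $\gamma_{i+1}$. Since $0<U_j\le C\gamma_0^{-j}$, the same is true of $r^{(i)}T$. Now
$$r^{(i+1)}_n=\omega_n\big[(r^{(i)}T)_n-r^{(i)}_nT(n,n)\big],$$
and the subtracted term has a strictly smaller rate by (20). This completes the induction.

By (P2), $G(k+l_1,k\mathbf 1+l)\ge(\bar\lambda\mu)^{Nl_1}$. For large $k$, the sum defining $\pi^{(i)}(k\mathbf 1+l)$ has no cancellation, so it has exact rate $\gamma_i$. By (ii), the later terms together have rate at most $\gamma_{i+1}<\gamma_i$. Hence the remainder also has exact rate $\gamma_i$. The last assertion follows from the signs of $\beta$ found after (8). ∎

**Proof of Proposition 3.1.** By (20), $r^{(0)}_n-\gamma_0^n$ has rate smaller than $\gamma_1$. So $r_n-\gamma_0^n$ has rate at most $\gamma_1$, and it has exact rate $\gamma_1$ if $\beta_0\ne0$. Since $\pi(n\mathbf 1)=cr_n$, this proves the second statement.

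Let $x=k\mathbf 1+l$ with $k\ge1$. Then $\hat G(m,x)=0$ for $m<0$, and translation invariance gives $\sum_{m\ge0}\gamma_0^m\hat G(m,x)=\gamma_0^kq(l)$. Hence
$$\frac{\pi(x)}c-\gamma_0^kq(l)=\sum_{m\ge k-1}(r_m-\gamma_0^m)\,G(m,x)+\sum_{m\ge0}\gamma_0^m\big(G(m,x)-\hat G(m,x)\big).$$
By (3) and Lemma B.2(ii), both sums converge absolutely and are $O(t^k)$, uniformly in $l$. In particular, $q(l)$ is finite. ∎

## Appendix D. Proof of Theorem 3.4

**Part (i).** Put $z_*=\delta^{1/d}$ and $\mathbf v_*=(z_*,\dots,z_*,y_*)$. This vector solves the kernel equation and has product $\gamma_0$. The inequality $\Psi'(y_*)<0$ reads
$$y_*\big(1-\sigma'(y_*)\big)>z_*. \tag{22}$$

*The vector $\mathbf v_*$ satisfies $(A_s)$ for $2\le s\le d$.* Let $R=y_*/z_*$. Condition $(A_s)$ says that
$$\psi(\vartheta)=\sigma(z_*R^\vartheta)-Nz_*-z_*\frac{R^\vartheta-1}\vartheta$$
is positive at $\vartheta=1/s$. We have $\psi(1)=0$. Since $z_*R^{1/N}=\rho$, we also have $\psi(1/N)=0$.

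The map $t\mapsto\sigma(e^t)$ is concave where $e^t\ge b$, and $b\le\rho$. The function $(R^\vartheta-1)/\vartheta=\int_0^{\log R}e^{\vartheta t}\,dt$ is strictly convex. So $\psi$ is strictly concave on $[1/N,1]$, and therefore positive in the interior.

*A priori bounds.* For every admissible $\mathbf v$ with product $\gamma_0$, Lemma B.1 gives
$$\sum_lq(l)\,\mathbf v^{-l}=\hat{\mathbb E}_0\sum_{j<\tau}\mathbf v^{-X_j}<\infty. \tag{23}$$
Let $\hat\pi=\sum_m\gamma_0^m\hat G(m,\cdot)$, now computed for labelled queues. It satisfies $\hat\pi(x+\mathbf 1)=\gamma_0\hat\pi(x)$, and it satisfies the modified balance equations off the diagonal. Moreover, $q(l)$ equals $\hat\pi(l)$ times the number of distinct permutations of $l$.

For $p\in\mathbb Z^d$ write $|p|=\sum_jp_j$. Put $\varphi(p)=z_*^{-|p|}\hat\pi(p,0)$ if $p\ge0$, and $\varphi(p)=0$ otherwise.

For small $\varepsilon>0$, the vector $(z_*e^\varepsilon,\dots,z_*e^\varepsilon,y_*e^{-d\varepsilon})$ is admissible. Indeed, $(A_1)$ holds because $\Psi>0$ on $(\rho,y_*)$, and the other conditions hold by continuity. So (23) gives
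$$\varphi(p)\le C_\varepsilon e^{\varepsilon|p|}\qquad\text{for every small }\varepsilon>0. \tag{24}$$
If $N\ge3$, the vector $(z_*,\dots,z_*,\sqrt{z_*y_*},\sqrt{z_*y_*})$ is admissible. It remains so if we slightly decrease its first $N-2$ entries and increase the last two, keeping the product fixed. By (23), $\varphi$ then decays exponentially on $\{\min p\le4\}$. For $N=2$, $\varphi$ has finite support in this set.

*Reduction to a free walk.* Let $W$ be the transition kernel of the differences $(x_j-x_N)_{j\le d}$ under the $(\mathbf v_*,y_*)$-law, with all arrivals sent to queue $N$. This is an irreducible aperiodic random walk on $\mathbb Z^d$ whose coordinates change by at most two per step. By (18) and (22), its mean step is a positive multiple of $\mathbf 1$.

If $\min p\ge3$, then queue $N$ is strictly the shortest in every predecessor of $(p,0)$. The balance equation for $\hat\pi$ then reads $\varphi(p)=(\varphi W)(p)$. Hence $f=\varphi-\varphi W$ is supported on $\{-2\le\min p\le2\}$ and decays exponentially.

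Let $\Phi_\varepsilon=\sum_pW(0,p)e^{-\varepsilon|p|}$. Then $(1-\Phi_\varepsilon)/\varepsilon$ has a positive limit as $\varepsilon\downarrow0$. By (24), $(\varphi W^j)(p)\le C_\varepsilon\Phi_\varepsilon^je^{\varepsilon|p|}\to0$ as $j\to\infty$. Therefore
$$\varphi(p)=\sum_{p'}f(p')\,G_W(p-p'),\qquad G_W(p)=\sum_{j\ge0}W^j(0,p). \tag{25}$$

*The total mass of $f$ is positive.* We have
$$\sum_pf(p)e^{-\varepsilon|p|}=(1-\Phi_\varepsilon)\sum_p\varphi(p)e^{-\varepsilon|p|}.$$
Let $p_0=(2,\dots,2)$, so that $\varphi(p_0)>0$, and iterate the equation $\varphi=\varphi W$ on the region $\{\min p\ge3\}$. This bounds $\varphi(p)$ from below by $\varphi(p_0)$ times the expected number of visits to $p$ along paths from $p_0$ that stay in the region.

With positive probability the walk from $p_0$ stays in the region at all positive times, and its coordinate sum grows at most linearly. So $\sum_p\varphi(p)e^{-\varepsilon|p|}$ is at least a positive constant times $1/\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\sum_pf(p)>0$.

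*Asymptotics.* We use the following consequence of the theorem of Ney and Spitzer [8, Theorem 2.2], which for $d=1$ is the renewal theorem. Consider an irreducible aperiodic random walk on $\mathbb Z^d$ with bounded steps whose mean is a positive multiple of $\mathbf 1$. Then
$$G_W(p)\le C(1+\|p\|)^{-(d-1)/2},\qquad \lim_{j\to\infty}j^{(d-1)/2}G_W(p+j\mathbf 1)=C_0,$$
where $C_0>0$ does not depend on $p$.

Since $f$ decays exponentially, dominated convergence in (25) gives
$$j^{(d-1)/2}\varphi(p+j\mathbf 1)\to C_0\sum_{p'}f(p')>0.$$
The number of distinct permutations of $l+j\mathbf e$ is the same for all $j\ge1$. As $z_*^d=\delta$ and $d-1=N-2$, part (i) follows.

**Part (ii).** We use the following elementary fact twice. If a finite sum $\sum_\alpha A_\alpha\alpha^k$ over distinct complex numbers $\alpha$ tends to zero as $k\to\infty$, then $A_\alpha=0$ whenever $|\alpha|\ge1$. To see this, invert the Vandermonde system formed by consecutive values of $k$.

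Suppose that $N\ge3$ and that $\pi$ is a product-form series. Fix $n_1=\dots=n_{N-2}=L_0$, and write $n_{N-1}=j$ and $n_N=k$. These are the states $k\mathbf 1+l+j\mathbf e$ for one fixed gap vector $l$.

For fixed $j\ge L_0$, group the terms by the value of $\alpha_{iN}$. By absolute convergence, the series is a finite sum of exponentials in $k$ plus $O((\gamma_0/2)^k)$. Proposition 3.1 and the fact above identify the coefficient of $\gamma_0^k$:
$$c\,q(l+j\mathbf e)=\sum_{i:\ \alpha_{iN}=\gamma_0}c'_i\,\alpha_{i,N-1}^{\,j},\qquad c'_i=c_i\prod_{s\le N-2}\alpha_{is}^{L_0}.$$

The right side converges absolutely for $j\ge L_0$. It is therefore a finite sum of exponentials in $j$ plus $O((\delta/2)^j)$. By part (i) it is $o(\delta^j)$, because $N\ge3$. So every exponential of modulus at least $\delta$ has coefficient zero, and $q(l+j\mathbf e)=O(t^j)$ for some $t<\delta$. This contradicts part (i). ∎
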